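# Computational Separations for Temporal Difference Updates in Linear-Gaussian Systems

Claude

*Autonomous unpublished manuscript*

## Abstract

We show that the length $k$ of a temporal difference (TD) backup can decide whether a value function is learned in polynomial time. The task is to predict a binary outcome that depends on one hidden eigendirection of a $d$-dimensional linear-Gaussian process. The learner is a single neuron with normalized weights and an activation matched to the value function, trained by minibatch TD updates. We prove that bootstrapping performs a power iteration toward the directions of largest lag-$k$ autocorrelation, provided these autocorrelations are positive and have a gap.

On one family of systems, one-step TD therefore learns in polynomial time. In contrast, any polynomial-time learner using Monte Carlo data (one state and the outcome from each episode) would give a polynomial-time quantum algorithm for worst-case lattice problems. On a second family, intermediate backups succeed and long backups are lattice-hard, while short backups with small steps and large batches are trapped for exponentially many updates.

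## 1 Introduction

In *policy evaluation*, we observe trajectories of a fixed policy and must predict the expected return from each state. The Monte Carlo method treats this as regression of returns on states. The TD($k$) method [20] follows a trajectory for $k$ steps and substitutes its own current prediction for the rest. The TD($\lambda$) method averages over $k$.

Kearns and Singh [10] asked how $k$ and $\lambda$ should be chosen. Their bounds for lookup tables express a trade-off between bias and variance, and predict a U-shaped error curve. Later work has sharpened the statistical comparison [5, 14, 17], and has found very large gains in the relative accuracy of rare-event predictions [6].

For additive accuracy, however, the statistical advantage of bootstrapping is limited. When returns are bounded, Monte Carlo regression already learns any realizable class of polynomial metric entropy from polynomially many episodes. With a nonlinear predictor, the more serious difficulty is to *find* a good fit.

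In this paper we show that bootstrapping can remove this difficulty, and that it can also create it. Before the predictor has any appreciable correlation with the outcome, its bootstrapped target already carries information about the dynamics. This part of the update turns the weights toward the direction that changes least over $k$ steps. Learning then depends on whether that direction is relevant to the outcome.

Our results concern a single neuron in a linear-Gaussian system:

1. We bound the learning curve from a random start, assuming that the lag-$k$ autocorrelations are positive and have a gap (Theorem 1).
2. If the relevant direction is the most persistent, TD($k$) finds it from $O(d\log^2 d)$ episodes for every fixed smooth outcome function. Statistical query learners using Monte Carlo data have cost $\Omega(d^{p/2})$, where the information exponent $p$ of that function can be arbitrarily large (Theorems 2 and 3).
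3. For a periodic outcome function, learning from Monte Carlo data is as hard as worst-case lattice problems, under quantum reductions. Yet on a system with such outcomes, one-step TD with a matched activation learns in polynomial time. So does TD($\lambda$) whenever $1-\lambda$ is at least inverse polynomial (Theorems 3 and 4).
4. On another such system, with mean episode length $H$, the U-shaped curve becomes a polynomial-time window. Lengths $H\le k\le 2H$ succeed. Lengths $k\le H/4$, with the same step and batch sizes, fail for $2^d$ updates. Lengths $k\ge H\log^2 d$ are lattice-hard (Theorem 4).

The connection between bootstrapping and the spectrum of the dynamics is not new. Ollivier [16] identifies TD on reversible chains with gradient descent on a norm containing the Dirichlet form. Lyle et al. [13] and Le Lan et al. [11] relate bootstrapped representations to invariant subspaces of the transition operator. The mechanism we analyze is a form of Oja's rule [15] and of slow feature analysis [22], and slow distractors are known to mislead other self-predictive methods [18]. Li et al. [12] study how neural critics acquire features from bootstrapped targets, stage by stage, starting from terminal rewards.

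In supervised learning, hard problems can become easy given intermediate labels [21] or labeled random walks [4, 7]. Here there is only one label per episode. Our potential function comes from the analysis of the noisy power method [8], and our hardness reduction adapts that of Song, Zadik and Bruna [19] for periodic neurons. To our knowledge, the separations in items 3 and 4 are new.

## 2 Technical Preliminaries

Since the policy is fixed, we describe only the resulting Markov process. Let $d\ge3$, and let $A$ be a $d\times d$ matrix with $\|A\|\le1$. The states follow

$$s_0\sim N(0,I),\qquad s_{\ell+1}=As_\ell+\xi_\ell,\qquad \xi_\ell\sim N(0,I-AA^\top),$$

with independent noise, so every $s_\ell$ is standard normal. There is an unknown unit vector $u$ with $Au=A^\top u=\rho u$, where $0<\rho\le1$.

An episode ends at an independent time $T$ with $\Pr[T\ge\ell]=\gamma^\ell$, where $0<\gamma<1$. We write $H=1/(1-\gamma)$. The only reward is a final outcome $Y\in\{-1,1\}$ with conditional mean $\phi(\langle u,s_T\rangle)$. The *link* $\phi:\mathbb R\to[-1,1]$ has two bounded continuous derivatives. The coordinate $\langle u,s_\ell\rangle$ is itself a Markov chain, so the value function has the form

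$$V(s)=\mathbf E[Y\mid s_0=s]=g(\langle u,s\rangle).$$

Norms and variances of functions are taken under the standard normal distribution. We write $F_j$ for the coefficients of a function $F$ in the orthonormal Hermite basis. If $Z,Z'$ are jointly standard normal with correlation $x$, Mehler's formula gives

$$\mathbf E[F(Z)G(Z')]=\sum_{j\ge0}F_jG_jx^j,\qquad \mathbf E[F'(Z)G'(Z')]=\sum_{j\ge1}jF_jG_jx^{j-1}.\tag{1}$$

In particular, $g_j=\phi_j(1-\gamma)/(1-\gamma\rho^j)$. The *information exponent* $p$ of the link is the least $j\ge1$ with $\phi_j\ne0$ [1]. It can be made arbitrarily large by taking linear combinations of cosines.

The predictor is $f_w(s)=\psi(\langle w,s\rangle)$, where $\|w\|=1$. The activation $\psi$ has two bounded continuous derivatives, with $|\psi|\le b$ and $|\psi'|\le L$ for some $b\ge1$ and $L$. We call it *matched* if $\psi=g$. Write $m=\langle u,w\rangle$. In the matched case,

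$$\|f_w-V\|\le L\|w-u\|,\qquad \|f_w-V\|^2=2\sum_{j\ge1}g_j^2(1-m^j).\tag{2}$$

Thus $|m|\le1/2$ implies $\|f_w-V\|^2\ge\operatorname{Var}V$, which is the error of the best constant prediction.

The TD($k$) target of an episode is $Y$ if $T<k$, and $f_w(s_k)$ otherwise. The case $k=1$ is the one-step method often called TD(0), and $k=\infty$ is Monte Carlo. As in [10], updates are *phased* and are applied at the initial state of each episode. A phase draws $n$ fresh episodes, with targets $y^i$, and sets

$$\hat G=\frac1n\sum_{i=1}^n\big(y^i-f_w(s_0^i)\big)\,\psi'(\langle w,s_0^i\rangle)\,\Pi_ws_0^i,\qquad w\leftarrow\frac{w+\alpha\hat G}{\|w+\alpha\hat G\|},$$

where $\Pi_w=I-ww^\top$. This is the usual semi-gradient update, constrained to the sphere. We write $w_t$ for the weights after $t$ phases and $m_t=\langle u,w_t\rangle$. The TD($\lambda$) target averages the TD($k$) targets with weights $(1-\lambda)\lambda^{k-1}$.

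If $\psi$ is even, replacing $w_0$ by $-w_0$ changes none of the predictions. In that case we may assume $m_0\ge0$.

Finally, $v^\top A^kv$ is the lag-$k$ autocorrelation of the unit direction $v$. Let $E$ be a nonzero proper subspace invariant under $A$ and $A^\top$. We say that $E$ *dominates at lag $k$*, with parameters $c,\Gamma>0$, if

- $v^\top A^kv\ge c$ for all unit vectors $v$, and
- $v^\top A^kv\ge v'^\top A^kv'+\Gamma$ for all unit vectors $v\in E$ and $v'\perp E$.

We write $w_E$ for the orthogonal projection of $w$ onto $E$.

## 3 Bounding the Error of TD Updates for a Single Neuron

We first separate the contributions of the outcome and of bootstrapping. Let $r(z)=\mathbf E[Y\mathbf 1\{T<k\}\mid\langle u,s_0\rangle=z]$, and define

$$a(m)=\sum_{j\ge1}j\,r_j\psi_j\,m^{j-1},\qquad q(x)=\sum_{j\ge1}j\,\psi_j^2\,x^{j-1}.$$

The function $q$ is nonnegative and nondecreasing on $[0,1]$, and $|q|\le L^2$ on $[-1,1]$. The $k$-step Bellman equation gives $r_j=(1-\gamma^k\rho^{kj})g_j$. In the matched case, therefore, $|a|\le L^2$, and $a(m)\ge0$ for $m\ge0$.

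**Lemma 1** *(Expected Update) Let $D=\gamma^k\,q(w^\top A^kw)\,(A^k)^\top$. Then*

$$\mathbf E\hat G=\Pi_w\big(a(m)\,u+Dw\big).\tag{3}$$

**Proof:** Let $W=\langle w,s_0\rangle$, and let $Z$ be a standard normal variable that is jointly Gaussian with $s_0$. Gaussian integration by parts gives

$$\mathbf E[F(Z)\psi'(W)s_0]=\mathbf E[F'(Z)\psi'(W)]\operatorname{Cov}(s_0,Z)+\mathbf E[F(Z)\psi''(W)]\,w.$$

The projection $\Pi_w$ removes the last term. We apply this identity and Equation (1) to the three parts of the update.

The outcome corresponds to $F=r$ and $Z=\langle u,s_0\rangle$, and contributes $a(m)\Pi_wu$. The bootstrapped target is present with probability $\gamma^k$. It corresponds to $F=\psi$ and $Z=\langle w,s_k\rangle$, whose covariance with $s_0$ is $(A^k)^\top w$, so it contributes $\Pi_wDw$. The prediction at $s_0$ corresponds to $Z=W$ and contributes nothing. □

Let $\Delta_t=\sqrt{1-m_t^2}/|m_t|$ be the tangent of the angle between $w_t$ and the line through $u$.

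**Theorem 1** *(Phased TD($k$) Learning Curve) Suppose that $|a|\le L^2$ on $[-1,1]$, that $E$ dominates at lag $k$, and that $0<\beta\le\gamma^kq(c)\Gamma$. Let $h_0=\|(w_0)_E\|>0$ and $h=\min\{h_0,d^{-1/2}\}$. Run $N$ phases with*

$$0<\alpha\le\frac{\beta}{32L^4},\qquad n\ge\frac{32b^2L^2\log(4dN/\delta)}{(\beta\nu h)^2},$$

*where $0<\nu\le1/8$. With probability at least $1-\delta$, the following hold for all $t\le N$.*

*(i) If $E=\operatorname{span}(u)$, $m_0>0$, and $a(m)\ge-\beta m/8$ on $[0,1]$, then $m_t>0$ and*

$$\Delta_t\le8\nu+(1-\alpha\beta/6)^t\Delta_0.\tag{4}$$

*(ii) Suppose that $E\perp u$ and that $|a(m)|\le\beta|m|/8$ whenever $|m|\le m_*$. If $|m_0|,\dots,|m_{t-1}|\le m_*$, then*

$$|m_t|\le8\nu+(1-\alpha\beta/6)^t|m_0|/h_0.\tag{5}$$

**Proof:** *Sampling error.* Condition on the weights at the start of a phase, and let $e=\hat G-\mathbf E\hat G$. The component $U$ of one summand of $\hat G$ along a fixed unit vector satisfies $|U|\le2bL|Z|$, where $Z$ is centered normal with variance at most 1. If $U'$ is an independent copy of $U$, convexity gives, for all real $\eta$,

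$$\mathbf E\exp\big(\eta(U-\mathbf EU)\big)\le\mathbf E\cosh\big(\eta(U-U')\big)\le\mathbf E\cosh(2\eta U)\le\exp(8\eta^2b^2L^2).$$

The corresponding component of $e$ therefore exceeds $y$ in absolute value with probability at most $2\exp(-ny^2/(32b^2L^2))$.

Apply this bound to an orthonormal basis containing $u$, and to $v=w_E/\|w_E\|$ whenever this is defined. By a union bound, with probability at least $1-\delta$, every phase satisfies

$$|\langle e,u\rangle|\le\beta\nu h,\qquad|\langle e,v\rangle|\le\beta\nu h,\qquad\|e\|\le\beta\nu.\tag{6}$$

The rest of the proof is deterministic.

*One phase.* Suppose that $\|w_E\|\ge h$. Suppose also that $m>0$ in case (i), and that $|m|\le m_*$ in case (ii). Let $F=E^\perp$; in case (ii) we also allow $F=\operatorname{span}(u)$. Put $X=\|w_F\|/\|w_E\|$, and let $X'$ be the same ratio after the phase. We claim that

$$(X'-8\nu)_+\le(1-\alpha\beta/6)\,(X-8\nu)_+.\tag{7}$$

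The matrix $D$ commutes with the projections onto $E$ and $F$, and $\|D\|\le L^2$. Since $q(w^\top A^kw)\ge q(c)$, domination gives

$$y^\top Dy\le(\kappa-\beta)\|y\|^2\quad\text{for all }y\perp E,\qquad\text{where }\kappa=v^\top Dv.\tag{8}$$

Write $a=a(m)$ and $\zeta=1+\alpha(\kappa-w^\top Dw-am)$. Since $\beta\le L^2$, we have $|\zeta-1|\le3\alpha L^2\le3/32$. By Equation (3),

$$w+\alpha\hat G=\zeta\,\tilde w,\qquad\text{where}\quad\tilde w=w+\alpha'\big((D-\kappa I)w+au+e\big),\quad\alpha'=\alpha/\zeta.$$

So $X'=\|\tilde w_F\|/\|\tilde w_E\|$. Put $x=\alpha'\beta$. From $2\alpha/3\le\alpha'\le2\alpha$ we get

$$2\alpha\beta/3\le x\le1/16,\qquad 4\alpha'^2L^4\le x/4.$$

Consider first the component in $E$. We have $\langle(D-\kappa I)w,v\rangle=0$. The term $a\langle u,v\rangle$ is at least $-\beta\|w_E\|/8$ in case (i), and is zero in case (ii). Together with Equation (6), this gives

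$$\|\tilde w_E\|\ge\langle\tilde w,v\rangle\ge(1-x/4)\|w_E\|.$$

In particular, $m$ remains positive in case (i).

For the component in $F$, Equation (8) gives

$$\|w_F+\alpha'(D-\kappa I)w_F\|^2\le(1-2x+4\alpha'^2L^4)\|w_F\|^2\le(1-7x/8)^2\|w_F\|^2.$$

The vector $\alpha'au$ has no component in $F$ in case (i). In case (ii), its norm is at most $x|m|/8\le x\|w_F\|/8$. For either choice of $F$, Equation (6) gives $\|e_F\|\le\beta\nu(\|w_E\|+\|w_F\|)$. Therefore

$$X'\le\frac{(1-3x/4)X+x\nu(1+X)}{1-x/4}\le(1-x/2)X+2x\nu(1+X)\le(1-x/4)X+2x\nu.$$

Subtracting $8\nu$ from both sides proves Equation (7).

*Iteration.* For $F=E^\perp$, Equation (7) keeps $X$ at most the larger of its initial value and 1. Hence $\|w_E\|\ge\min\{h_0,2^{-1/2}\}\ge h$, and the claim applies again in the next phase. Iterating it with $F=E^\perp$ proves (i). Iterating it with $F=\operatorname{span}(u)$, for which $|m|\le X$, proves (ii). □

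At a random start, $m$ is of order $d^{-1/2}$. For a fixed link, the outcome contributes a drift of order $m^{p-1}$ toward $u$, and Monte Carlo has nothing else. Bootstrapping contributes a drift of order $\beta m$, whatever the value of $p$. This second drift points toward the dominant subspace, whether or not that subspace is relevant to the outcome.

The same proof covers TD($\lambda$) when $\psi=g$, the matrix $A$ is symmetric positive definite, and $\operatorname{span}(u)$ dominates at lag 1. The targets are still bounded by $b$, and Equation (3) holds with $a$ and $D$ averaged over $k$. Every lag contributes a nonnegative amount to $a(m)$ for $m\ge0$, and a nonnegative margin to Equation (8). Thus part (i) holds with $(1-\lambda)$ times the value of $\beta$ for $k=1$.

We now let the dimension grow while the link stays fixed.

**Theorem 2** *(Fixed Links) Fix a nonconstant link and the parameters $\gamma,\rho,k,c,\Gamma,\epsilon,\delta$. Suppose that $E$ dominates at lag $k$, and draw $w_0$ uniformly from the sphere. In each case below there are constants $\alpha$ and $C$ such that, for all large $d$, a run of $N$ phases with $n\ge Cd\log(dN)$ satisfies the conclusion with probability at least $1-\delta$.*

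*(a) If $E=\operatorname{span}(u)$ and $\psi=g$, then $\|f_{w_t}-V\|\le\epsilon$ for $C\log d\le t\le N$. Unless the link is even, the probability is conditional on $m_0>0$.*

*(b) If $E=\operatorname{span}(u)$ and $\psi(z)=b\cos z$ with $b=32/(\gamma^kc\Gamma)$, then $\Delta_t\le\epsilon$ for $C\log d\le t\le N$.*

*(c) If $E\perp u$, $\psi=g$, and $p\ge3$, then $\|f_{w_t}-V\|^2\ge\operatorname{Var}V$ for all $t\le N$.*

**Proof:** Let $\delta'=\delta/3$. A coordinate of $w_0$ has density at most $\sqrt{d/(2\pi)}$ and second moment $1/d$. So with probability at least $1-2\delta'$,

$$h_0\ge\delta'/\sqrt d,\qquad|m_0|\le1/(\delta'\sqrt d).$$

We use Theorem 1 with failure probability $\delta'$, with $\beta=\gamma^kq(c)\Gamma>0$, and with $\alpha=\beta/(32L^4)$. For constant $\nu$, the required batch size is $O(d\log(dN))$.

Part (a) follows from Equations (2) and (4), since $\Delta_0\le\sqrt d/\delta'$ and $\|w_t-u\|\le\Delta_t$.

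For (b), we have $L=b$ and $q(c)=b^2\exp(-1)\sinh c$, so $\beta\ge32b\exp(-1)$. Since $\psi_1=0$ and $\|r\|\le1$, the Cauchy–Schwarz inequality gives

$$|a(m)|\le|m|\Big(\sum_{j\ge2}j^2\psi_j^2\Big)^{1/2}\le\sqrt2\,\|\psi''\|\,|m|\le\sqrt2\,b\,|m|\le\beta|m|/8.$$

Thus Equation (4) applies.

For (c), $p\ge3$ implies $|a(m)|\le L^2m^2$. Take $m_*=\min\{1/2,\beta/(8L^2)\}$ and $\nu=m_*/16$. Since $|m_0|/h_0\le1/\delta'^2$, the right side of Equation (5) is at most $m_*$ once $t$ exceeds a constant $t_0$. For the earlier phases, Equations (3) and (6) and the inequality $\|w+\alpha\hat G\|\ge1$ give

$$|m_{t+1}|\le(1+3\alpha L^2)|m_t|+\alpha\beta\nu/\sqrt d.$$

So $|m_t|=O(d^{-1/2})$ for $t\le t_0$, which is at most $m_*$ for large $d$. By induction using Equation (5), $|m_t|\le m_*$ in every phase. The conclusion follows from Equation (2). □

Part (b) shows that the link need not be known in order to find $u$. Once $u$ is found, what remains is a regression problem in one variable.

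The alignment of the outcome with an eigendirection is also less special than it appears. Suppose that $Y$ has mean $\Phi(s_T)$ for an arbitrary $\Phi:\mathbb R^d\to[-1,1]$, and that $A$ has norm $\sigma<1$ on $u^\perp$. The processes along $u$ and $u^\perp$ are independent. Hence $\ell$ transitions contract the part of $\Phi$ orthogonal to functions of $\langle u,s\rangle$ by a factor $\sigma^\ell$. It follows that $V$ lies within $1/(H(1-\sigma))$ of a function of $\langle u,s\rangle$. When all other modes mix much faster than episodes end, the value depends essentially on the slow mode alone.

## 4 Some Computational Separations

By *Monte Carlo data* we mean independent triples $(s_0,T,Y)$. These contain everything that the Monte Carlo update reads. The learner may process them in any way, and may know $\phi$, $\gamma$ and $\rho$. We say that it *learns* if it outputs a predictor $f$ with $\|f-V\|^2\le\frac12\operatorname{Var}V$. Clipping cannot increase the error, so we assume $|f|\le1$.

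A *statistical query* learner [9] accesses the data by requesting expectations of functions with values in $[-1,1]$. It receives answers with adversarial error at most $\tau$.

Our strongest separations use the *periodic outcome*

$$\phi(z)=\tfrac12\cos(\omega z),\qquad\omega=\sqrt{8\pi d},\qquad\rho=\exp\Big(-\frac1{\omega^2H}\Big),\qquad4\le H\le d.$$

We first check that its value function is far from constant. Let $J$ be Poisson with mean $\omega^2$. Then $\phi_j^2=\frac14\Pr[J=j]$ for even $j$, and $\phi_j=0$ for odd $j$. Also $|g_j|\ge|\phi_j|/(1+j/\omega^2)$.

Let $\mathcal I$ be the set of even integers in $[\omega^2/2,\,3\omega^2/2]$. Chebyshev's inequality gives $\Pr[J\in\mathcal I]\ge1/2-4/\omega^2\ge1/3$. Therefore

$$\operatorname{Var}V\ge\sum_{j\in\mathcal I}g_j^2\ge\frac14\cdot\frac13\cdot\frac4{25}=\frac1{75}.\tag{9}$$

We use the following theorem of Bruna, Regev, Song and Tang [3] on *continuous learning with errors* (CLWE). Let $u$ be a uniformly random unit vector. A CLWE sample is a pair $(y,\vartheta)$, where $y\in\mathbb R^d$ has density $\exp(-\pi\|y\|^2)$ and

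$$\vartheta=\gamma_0\langle u,y\rangle+\eta\pmod1.$$

The noise $\eta$ is independent, with density proportional to $\exp(-\pi\eta^2/\beta_0^2)$. Suppose that $\gamma_0\ge2\sqrt d$, $0<\beta_0<1$, and $\gamma_0/\beta_0$ is polynomially bounded. The theorem concerns distinguishing such samples from samples in which $\vartheta$ is uniform and independent of $y$. A polynomial-time distinguisher with non-negligible advantage yields polynomial-time quantum algorithms for the worst-case lattice problems GapSVP and SIVP, within approximation factor $\tilde O(d/\beta_0)$.

We call a task *lattice-hard* if solving it in polynomial time has this consequence for a constant $\beta_0$. As usual, real numbers are represented to polynomially many bits.

**Theorem 3** *(Hardness of Monte Carlo Data) Let $u$ be uniformly random.*

*(a) For a fixed link with information exponent $p$, a statistical query learner that learns from Monte Carlo data with probability at least $1/2$, using $Q$ queries, must have $Q/\tau^2=\Omega(d^{p/2})$. For the periodic outcome, it must have $Q/\tau^2=\Omega(\exp(d/8))$.*

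*(b) For the periodic outcome, learning an efficiently evaluable predictor from Monte Carlo data with probability at least $1/2$ is lattice-hard.*

**Proof:** Part (a) uses a standard correlation argument [2]. Let $K_u(s_0,T)=\mathbf E[Y\mid s_0,T]-\phi_0$. For independent uniform directions $u$ and $v$, define

$$\Lambda=\sum_{j\ge1}\phi_j^2\,\mathbf E|\langle u,v\rangle|^j.$$

Equation (1) gives $\langle K_u,K_v\rangle=\sum_{j\ge1}\phi_j^2\,\mathbf E[\rho^{2jT}]\,\langle u,v\rangle^j$. Hence $\mathbf E_v|\langle K_u,K_v\rangle|\le\Lambda$ for every $u$.

Fix a function $\chi(s_0,T)$ with $|\chi|\le1$, and let $R(u)=\langle\chi,K_u\rangle$. By Cauchy–Schwarz and the inequality $2|R(u)R(v)|\le R(u)^2+R(v)^2$,

$$(\mathbf E_uR^2)^2\le\big\|\mathbf E_u[R(u)K_u]\big\|^2=\mathbf E_{u,v}\big[R(u)R(v)\langle K_u,K_v\rangle\big]\le\Lambda\,\mathbf E_uR^2.$$

Thus $\mathbf E_uR^2\le\Lambda$.

Now answer every query as though $Y$ were independent of $(s_0,T)$, with mean $\phi_0$. The resulting queries and output do not depend on $u$. Since $Y$ is binary, each query has the form $\chi_0(s_0,T)+Y\chi(s_0,T)$ with $|\chi|\le1$, and the error in our answer is $|R(u)|$. All answers are therefore valid, except with probability at most $Q\Lambda/\tau^2$.

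Learning requires $\langle f,K_u\rangle=\operatorname{Cov}(f,V)\ge\frac14\operatorname{Var}V$. So the probability of learning is at most

$$\Lambda\left(\frac Q{\tau^2}+\frac{16}{(\operatorname{Var}V)^2}\right).$$

For a fixed link, $\Lambda\le\mathbf E|\langle u,v\rangle|^p=O(d^{-p/2})$. For the periodic outcome, the bound $\Pr[|\langle u,v\rangle|>1/2]\le2\exp(-d/8)$ gives

$$\Lambda\le\tfrac14\,\mathbf E\exp\big(-\omega^2(1-|\langle u,v\rangle|)\big)\le\exp(-d/8).$$

Together with Equation (9), this proves (a).

For (b), take $\gamma_0=2\sqrt d$, and choose $\beta_0$ so that $\exp(-\pi\beta_0^2)=1/2$. Given a CLWE sample $(y,\vartheta)$, put $x=\sqrt{2\pi}\,y$, and draw $Y\in\{-1,1\}$ with mean $\cos(2\pi\vartheta)$. Then $x\sim N(0,I)$ and $\mathbf E[Y\mid x]=\phi(\langle u,x\rangle)$.

Draw $T$ and $x'\sim N(0,I)$ independently, and set

$$s_0=\rho^Tx+\sqrt{1-\rho^{2T}}\,x'.$$

The vector $s_0$ is standard normal and independent of $T$. Given $(s_0,T)$, the variable $\langle u,x\rangle$ is normal with mean $\rho^T\langle u,s_0\rangle$ and variance $1-\rho^{2T}$. This is the conditional law of $\langle u,s_T\rangle$ in our process. We have therefore produced Monte Carlo data without knowing $u$.

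Run the learner up to its time bound, and estimate $\mathbf E[Yf(s_0)]$ from fresh samples. If it has learned, then

$$\mathbf E[Yf(s_0)]\ge\tfrac12\big(\|V\|^2-\|f-V\|^2\big)\ge\tfrac14\operatorname{Var}V\ge\tfrac1{300}.$$

If instead $\vartheta$ is uniform and independent, then $Y$ is an independent fair coin and this expectation is zero. The estimate distinguishes the two cases with constant advantage. □

The obstacle in Theorem 3 is computational. Exhaustive least squares over a net of the sphere would learn from $O(d\log d)$ Monte Carlo samples.

The law of the Monte Carlo data does not depend on how $A$ acts on $u^\perp$, but the behavior of TD does. We consider two choices.

- In the *noisy system*, $A$ acts on $u^\perp$ as $\rho^2I$.
- In the *oscillating system*, $d$ is odd, and $A$ rotates each of $(d-1)/2$ orthogonal planes in $u^\perp$ through the angle $\theta=2/(\omega H)$.

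**Theorem 4** *(Separations by Backup Length) Take the periodic outcome, a matched activation, a uniformly random $w_0$, and $d$ sufficiently large. For $0<\epsilon<1$, there are $\alpha$, $n$ and $t_1$, independent of $k$, with $1/\alpha$, $n$ and $t_1$ polynomial in $d$ and $1/\epsilon$, such that the following hold.*

*(a) In the noisy system, for each $1\le k\le2H$, TD($k$) has $\|f_{w_{t_1}}-V\|\le\epsilon$ with probability at least $0.9$. The same holds for TD($\lambda$) with $\lambda<1$, with parameters that are also polynomial in $1/(1-\lambda)$.*

*(b) In the oscillating system, the same conclusion holds for each $H\le k\le2H$.*

*(c) In the oscillating system, for each $k\le H/4$, TD($k$) has $\|f_{w_t}-V\|^2\ge\operatorname{Var}V$ for all $t\le2^d$, with probability at least $0.9$. This remains true for every smaller step size and every larger batch size.*

*(d) In either system, if $k\ge H\log^2d$, then learning in the sense of Theorem 3(b) is lattice-hard for any algorithm that receives only the data read by TD($k$). These data are $(s_0,T,Y)$ when $T<k$, and $(s_0,s_k)$ otherwise.*

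**Proof:** Let $k\le2H$ and $y=k/(\omega^2H)$. The lag-$k$ autocorrelation of $u$ is $\exp(-y)$, which lies between $1-y$ and $1-3y/4$.

In the noisy system, directions in $u^\perp$ have autocorrelation $\exp(-2y)$. So $\operatorname{span}(u)$ leads by at least $y/4$.

In the oscillating system, they have autocorrelation $\cos k\theta$. Since $k\theta\le1$,

$$\frac{3k}{2H}\,y\le1-\cos k\theta\le\frac{2k}H\,y.$$

For $k\ge H$, $\operatorname{span}(u)$ leads by at least $y/2$. For $k\le H/4$, the subspace $u^\perp$ leads by at least $y/4$.

In each case, the leading subspace dominates with parameters $c=1-8/\omega^2$ and $\Gamma=1/(4\omega^2H)$. Since $c\ge\exp(-16/\omega^2)$, Equation (9) gives

$$q(c)\ge\sum_{j\in\mathcal I}jg_j^2c^{j-1}\ge\frac{\exp(-24)}{150}\,\omega^2.$$

Also $\gamma^k\ge1/16$. We may therefore apply Theorem 1 with $\beta=c_0/H$ for an absolute constant $c_0>0$, and with $b=1$ and $L=\omega/2$. Choose

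$$\alpha=\frac\beta{32L^4},\qquad\nu=\min\Big\{\frac1{32},\frac\epsilon{16L}\Big\},\qquad t_1=\Big\lceil\frac6{\alpha\beta}\log\frac{200L\sqrt d}\epsilon\Big\rceil.$$

Take $N=2^d+t_1$ and $\delta=0.01$. With probability at least $0.99$ we have $h_0\ge0.01/\sqrt d$. The batch size required by Theorem 1 depends only logarithmically on $N$, so it is polynomial.

In (a) and (b), the activation is even, so we may assume $m_0>0$. Equations (2) and (4) give

$$\|f_{w_{t_1}}-V\|\le8L\nu+100L\sqrt d\,(1-\alpha\beta/6)^{t_1}\le\epsilon.$$

The noisy system has a symmetric positive definite $A$. The claim for TD($\lambda$) thus follows on replacing $\beta$ by $(1-\lambda)\beta$, as explained after Theorem 1.

For (c), let $|m|\le1/2$. For large $d$,

$$|a(m)|\le\sum_{j\ge1}j\phi_j^2|m|^{j-1}=\tfrac14\omega^2\exp(-\omega^2)\sinh(\omega^2|m|)\le\tfrac14\omega^4\exp(-\omega^2/2)\,|m|\le\beta|m|/8.$$

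Here $E=u^\perp$, so Markov's inequality gives $|m_0|/h_0\le1/4$ with probability at least $1-17/d$. Since $8\nu\le1/4$, induction using Equation (5) keeps $|m_t|\le1/2$ throughout. Equation (2) then gives the claim. Decreasing $\alpha$ or increasing $n$ preserves every hypothesis we have used.

For (d), an episode has $T\ge k$ with probability $\gamma^k\le\exp(-\log^2d)$. Polynomially many episodes therefore yield exactly Monte Carlo data, except with negligible probability. Theorem 3(b) applies. □

The oscillating system has a simple interpretation. Over a short interval, smooth motion changes less than diffusion does, so short backups select the irrelevant oscillators. Over a longer interval, the oscillators move farther and the relevant coordinate becomes the most persistent. Once the backup outlasts almost every episode, no bootstrapping remains and the learner faces the hard regression problem.

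## 5 Conclusion

For a single neuron in a linear-Gaussian system, the backup length determines which feature TD learns. This can make TD efficient where every Monte Carlo learner is inefficient, assuming the hardness of lattice problems. It can also make intermediate backups succeed where both short and long ones fail.

The two kinds of failure have different scope. The failure of short backups concerns the TD algorithm with small steps and large batches. The failure of long backups concerns every efficient algorithm restricted to their data, although a learner shown consecutive states could estimate the dynamics directly. We have not located the exact ends of the successful range of $k$. Extensions to several hidden directions and to non-Gaussian dynamics remain open.

## References

[1] G. Ben Arous, R. Gheissari and A. Jagannath. *Online Stochastic Gradient Descent on Non-Convex Losses from High-Dimensional Inference.* JMLR, 2021.

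[2] A. Blum, M. Furst, J. Jackson, M. Kearns, Y. Mansour and S. Rudich. *Weakly Learning DNF and Characterizing Statistical Query Learning Using Fourier Analysis.* STOC, 1994.

[3] J. Bruna, O. Regev, M. J. Song and Y. Tang. *Continuous LWE.* STOC, 2021.

[4] N. Bshouty, E. Mossel, R. O'Donnell and R. Servedio. *Learning DNF from Random Walks.* JCSS, 2005.

[5] D. Cheikhi and D. Russo. *On the Statistical Benefits of Temporal Difference Learning.* ICML, 2023.

[6] X. Cheng and J. Weare. *The Surprising Efficiency of Temporal Difference Learning for Rare Event Prediction.* arXiv:2405.17638, 2024.

[7] E. Cornacchia, D. Mikulincer and E. Mossel. *The Benefits of Temporal Correlations: SGD Learns k-Juntas from Random Walks Efficiently.* Preprint (cited from memory).

[8] M. Hardt and E. Price. *The Noisy Power Method: A Meta Algorithm with Applications.* NIPS, 2014.

[9] M. Kearns. *Efficient Noise-Tolerant Learning from Statistical Queries.* JACM, 1998.

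[10] M. Kearns and S. Singh. *"Bias-Variance" Error Bounds for Temporal Difference Updates.* COLT, 2000.

[11] C. Le Lan et al. *Bootstrapped Representations in Reinforcement Learning.* ICML, 2023.

[12] S. Li, D. Zhang, D. Zou and W. Zhang. *On the Feature Evolution of Temporal Difference Learning.* arXiv:2611.04158, 2026.

[13] C. Lyle, M. Rowland, G. Ostrovski and W. Dabney. *On the Effect of Auxiliary Tasks on Representation Dynamics.* AISTATS, 2021.

[14] W. Mou and J. Qian. *Temporal Difference Learning Adapts to Incomplete Coverage: An Oracle Inequality over Subgraphs.* arXiv:2411.09731.

[15] E. Oja. *A Simplified Neuron Model as a Principal Component Analyzer.* Journal of Mathematical Biology, 1982.

[16] Y. Ollivier. *Approximate Temporal Difference Learning Is a Gradient Descent for Reversible Policies.* arXiv:1805.00869, 2018.

[17] H.-R. Pan and B. Schölkopf. *On the Variance of Temporal Difference Learning and Its Reduction Using Control Variates.* arXiv:2606.20357, 2026.

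[18] V. Sobal et al. *Joint Embedding Predictive Architectures Focus on Slow Features.* Preprint, 2022.

[19] M. J. Song, I. Zadik and J. Bruna. *On the Cryptographic Hardness of Learning Single Periodic Neurons.* NeurIPS, 2021.

[20] R. S. Sutton and A. G. Barto. *Reinforcement Learning: An Introduction.* MIT Press, 1998.

[21] N. Wies, Y. Levine and A. Shashua. *Sub-Task Decomposition Enables Learning in Sequence to Sequence Tasks.* ICLR, 2023.

[22] L. Wiskott and T. Sejnowski. *Slow Feature Analysis: Unsupervised Learning of Invariances.* Neural Computation, 2002.
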